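# The Label Cost of Miscalibrated Control Variates in Prediction-Powered Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

PPI-SVRG (Ao et al., 2026) builds a gradient control variate from model predictions. Its guarantees require either an exactly calibrated auxiliary function or a residual that is small at every parameter. We determine what is achievable when the residual variance is bounded, by $\sigma^2$, only at the optimum. For $\lambda$-smooth convex losses in dimension $d$, with $n$ labels and a minimizer of norm at most $D$, the minimax excess risk is
$$\Theta\Big(\frac{\sigma D}{\sqrt n}+\frac{\lambda D^2\sqrt{\min\{d,n\}}}{n}\Big).$$
For strongly convex risks with condition number $\kappa$, miscalibration costs a one-time $\tilde\Theta(\kappa\min\{\sqrt d,\kappa\})$ labels, whatever the target accuracy. The extra cost is unavoidable for every estimator, even with $\sigma=0$ and unlimited unlabeled data. Our estimators fit the anchor of the control variate separately from the iterate. PPI-SVRG ties the two together and can lose a factor $\sqrt n$ in dimension one.

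**Keywords:** Prediction-Powered Inference, Control Variates, Minimax Lower Bounds, Stochastic Convex Optimization

## 1 Introduction

Labels are often the most expensive part of a learning problem. Each one may require an expert or a laboratory, while a pre-trained model can annotate an entire archive cheaply. Prediction-powered inference (PPI) uses such annotations as control variates. Its asymptotic error is governed by the variance, *at the optimum*, of the difference between the true gradient and the predicted one (Angelopoulos et al., 2023a,b).

Ao et al. (2026) put this control variate inside SVRG and give two convergence bounds. Their strongly convex bound uses the residual variance at the optimum. It assumes *calibration*: the auxiliary gradient equals the conditional mean of the true gradient. Their convex bound allows any smooth convex auxiliary function, but pays for the largest residual over all parameters.

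Calibration is a strong assumption. Under it the auxiliary and true risks have the same minimizers, so unlimited unlabeled data would make labels unnecessary. Can one drop calibration and still pay only for the variance at the optimum?

One can, at a price that we determine. Our contributions are:

1. **Strongly convex risks.** Miscalibration adds $\kappa\min\{\sqrt d,\kappa\}$ labels, up to logarithms in $\kappa d$, to the usual label complexity (Theorem 5.2). This term is not multiplied by $\log(1/\varepsilon)$.

2. **Convex risks.** The optimization term $\lambda D^2/n$ grows by a factor $\sqrt{\min\{d,n\}}$. The upper and lower bounds match up to universal constants (Theorem 5.4).

3. **The role of the anchor.** Anchoring at past iterates can be far from optimal (Proposition 5.5). For linear models, a fitted anchor removes the dependence on $d$ (Proposition 5.6). For general models, improving on $n^{-1/2}$ requires evaluating exponentially many anchors (Proposition 5.7).

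**Table 1.** The bounds of Ao et al. are read with a fresh label at each step, exact snapshot means and a tuned step size. Here $\gamma$ is the strong convexity modulus and $\tilde O$ hides logarithms.

| Source | Auxiliary function | Residual controlled | Guarantee |
|---|---|---|---|
| Ao et al., strongly convex | calibrated | at the optimum | $\tilde O(\kappa+\sigma^2/(\gamma\varepsilon))$ labels |
| Ao et al., convex | arbitrary | everywhere | risk $O(\lambda D^2/n+\sigma_{\rm PPI}D/\sqrt n)$ |
| Theorem 5.2 | arbitrary | at the optimum | $\tilde\Theta(\kappa\min\{\sqrt d,\kappa\})$ extra labels |
| Theorem 5.4 | arbitrary | at the optimum | risk $\Theta(\lambda D^2\sqrt{\min\{d,n\}}/n+\sigma D/\sqrt n)$ |

## 2 Related Work

**Prediction-Powered Inference.** Asymptotic efficiency is studied by Angelopoulos et al. (2023b), Ji et al. (2025), and Lee and Kim (2026). Mani et al. (2025) give finite-sample results for means. Besides Ao et al., the closest work is that of Shoham et al. (2025). They note that asymptotic analyses assess predictions only at the optimum, and they prove finite-time bounds using a supremum over parameters. Sfyraki and Wang (2026) continue this line for nonconvex stationarity. These works do not give minimax rates under a condition at the optimum alone.

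**Variance at the Optimum.** Without predictions, small noise at the optimum gives dimension-free rates with optimization term $\lambda D^2/n$ (Srebro et al., 2010; Stich, 2019; Woodworth and Srebro, 2021). Jiang and Pananjady (2026) give instance-dependent refinements. Our lower bounds show that the dimension-free rates do not extend to the residual variance of a control variate.

**Origins of the Techniques.** Fitting control variates by empirical variance is established practice (Belomestny et al., 2022), and Ji et al. (2025) recalibrate PPI by regression. Jin et al. (2025) reuse samples across subproblems by making intermediate solutions nearly independent of the sample. We do so by rounding to one of $d+1$ canonical points, as in list replicability (Dixon et al., 2023), using shifted grids (Chan, 1998). Feldman (2016) used codes to build hard convex learning problems. Our step-size schedule follows Stich (2019), and Proposition 5.6 uses the Gaussian perturbation argument of Langford and Shawe-Taylor (2002).

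## 3 Problem Formulation

A data point has an input $X$, a prediction $F=F(X)$ and a label $Y\in\{-1,+1\}$. For $\theta\in\mathbb R^d$, let $\ell_\theta=\ell_\theta(X,Y)$ be the loss and $g_\theta=g_\theta(X,F)$ the auxiliary function. Their values and gradients are square integrable. Write
$$L(\theta)=\mathbb E\ell_\theta,\qquad \mathcal E(\theta)=L(\theta)-\min L,\qquad \mu(w)=\mathbb E\nabla g_w .$$
Ao et al. pose this population problem but state their bounds for the empirical loss. We measure $\mathcal E$, because the empirical loss can be minimized exactly without predictions.

An estimator receives $n$ i.i.d. labeled points, the functions $\ell$ and $g$, the parameters of the problem class, and the law of $(X,F)$. Knowing this law represents unlimited unlabeled data, so our lower bounds also hold for every finite unlabeled sample.

Put $\operatorname{Var}(U)=\mathbb E\|U-\mathbb EU\|^2$. We measure prediction quality at a minimizer $\theta_\star$ by
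$$\operatorname{Var}(\nabla\ell_{\theta_\star}-\nabla g_{\theta_\star}).\tag{1}$$
Under calibration, (1) equals $\mathbb E\operatorname{Var}(\nabla\ell_{\theta_\star}\mid X,F)$, the quantity in the error floor of Ao et al. In general it is at most $\sigma_{\rm PPI}^2=\sup_\theta\mathbb E\|\nabla\ell_\theta-\nabla g_\theta\|^2$. We center the residual because a constant bias in $\nabla g$ cancels from the PPI-SVRG update.

Throughout, $B(z,R)$ is a closed Euclidean ball, and $c,C$ are positive universal constants that may change from line to line.

## 4 Algorithms

Set $m=\lfloor n/6\rfloor$. Split off disjoint labeled samples $\mathcal S_1,\mathcal S_2,\mathcal S_3,\mathcal S_4$ of sizes $2m,m,m,2m$.

### 4.1 Separating the Anchor from the Iterate

The direction
$$v(\theta,w)=\nabla\ell_\theta-\nabla g_w+\mu(w)$$
has mean $\nabla L(\theta)$ for every *anchor* $w$. Following SVRG (Johnson and Zhang, 2013), Ao et al. take $w$ to be a past iterate or an average of past iterates. We choose it by regression.

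Arrange $\mathcal S_1$ into $m$ pairs $(\omega_i,\omega_i')$. For a vector-valued function $\phi$ of a data point, let
$$\widehat{\operatorname{Var}}(\phi)=\frac1{2m}\sum_{i=1}^m\|\phi(\omega_i)-\phi(\omega_i')\|^2 .$$
Given a penalty $\xi\ge0$ and a radius $\rho$, measurably select
$$w(\theta)\in\operatorname*{argmin}_{w\in B(\theta,\rho)}\Big\{\widehat{\operatorname{Var}}(\nabla\ell_\theta-\nabla g_w)+\xi\lambda^2\|w-\theta\|^2\Big\}.\tag{2}$$

> **Algorithm 1: Fitted-anchor SGD**
>
> **Input:** ball $\mathcal B$, start $\theta_0\in\mathcal B$, step sizes $\eta_t$, parameters $\xi,\rho$, and a labeled stream independent of $\mathcal S_1$.
>
> For $t=0,1,\dots$:
> 1. Compute $w(\theta_t)$ by (2).
> 2. Evaluate $v_t=v(\theta_t,w(\theta_t))$ on the next labeled point.
> 3. Set $\theta_{t+1}=\operatorname{Proj}_{\mathcal B}(\theta_t-\eta_tv_t)$.

**Intuition.** Small excess risk forces $\nabla\ell_\theta$ to be close to $\nabla\ell_{\theta_\star}$. Without calibration it says little about $\nabla g_\theta$, since $g$ may curve sharply where $L$ is flat. A good iterate can therefore be a bad anchor. The regression only has to compete with $w=\theta_\star$, which is a good anchor by assumption.

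### 4.2 Localization for Strongly Convex Objectives

Algorithm 1 spends new labels each time it halves the error. To pay for miscalibration once, we use the same labels at every scale. The parameters $b,J,J_0,\beta,\eta$ below are set in Appendix B, and $k=\ln(\gamma D^2/\varepsilon)$.

Take $J$ disjoint blocks of $b$ points from $\mathcal S_2$. A *move of radius $r$* from $\theta$ runs between $0$ and $b$ steps of Algorithm 1 on one block. It starts at $\theta$ and uses $\mathcal B=B(\theta,r)$, $\rho=2r$ and step size $\eta$.

Let $\operatorname{List}(z,R)$ contain the endpoints of all sequences of $J_0$ moves from $z$ that use distinct blocks in increasing order, with radii $R(1-\beta)^{i/2}$ for $i=0,\dots,J_0-1$. The list has at most $2^J(b+1)^{J_0}$ elements.

To round a point $\theta$, consider the $d+1$ cubic grids of side $h=R/\sqrt d$ shifted by $\frac{ih}{d+1}(1,\dots,1)$, for $0\le i\le d$. Each coordinate of $\theta$ is closer than $h/(2d+2)$ to a cell boundary in at most one grid. Hence in some grid no coordinate is that close. Let $\operatorname{Round}(\theta,R)$ be the center of the cell containing $\theta$ in the first such grid.

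> **Algorithm 2: Localization**
>
> Set $z_0=0$. For $j=0,\dots,\lceil k\rceil-1$, with $R_j=2^{-j}D$:
> 1. Choose $\theta\in\operatorname{List}(z_j,R_j)$ minimizing the average of $\|v(\theta,\theta)\|$ over $\mathcal S_3$.
> 2. Set $z_{j+1}=\operatorname{Round}(\theta,R_j)$.
> 3. If $\|z_{j+1}-z_j\|>2R_j$, reset $z_{j+1}=z_j$.
>
> **Output:** the projection of $z_{\lceil k\rceil}$ onto $B(0,D)$.

## 5 Theoretical Analysis

**Assumption 5.1.** For every data point, $\ell_\theta$ and $g_\theta$ are convex in $\theta$ with $\lambda$-Lipschitz gradients. The risk $L$ has a global minimizer $\theta_\star\in B(0,D)$ at which (1) is at most $\sigma^2$.

### 5.1 Label Complexity under Strong Convexity

Consider the instances that satisfy Assumption 5.1 and have $\gamma$-strongly convex $L$. Let $n^\star(\varepsilon)$ be the least $n$ for which some estimator achieves $\mathbb E\mathcal E(\hat\theta)\le\varepsilon$ on all of them.

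**Theorem 5.2 (Miscalibration is a one-time cost).** Let $\kappa=\lambda/\gamma\ge2$, $\Lambda=\ln(2\kappa d)$ and $0<\varepsilon\le\gamma D^2/32$. Then
$$n^\star(\varepsilon)\ge c\Big(\underbrace{\kappa\ln\frac{\gamma D^2}{\varepsilon}}_{\text{geometry}}+\underbrace{\frac{\sigma^2}{\gamma\varepsilon}}_{\text{residual noise}}+\underbrace{\kappa\min\{\sqrt d,\kappa\}}_{\text{miscalibration}}\Big)$$
and
$$n^\star(\varepsilon)\le C\Big(\kappa\ln\frac{\gamma D^2}{\varepsilon}+\frac{\sigma^2}{\gamma\varepsilon}+\kappa\Lambda\min\{\sqrt d,\kappa\Lambda\}\Big).$$

The first two terms correspond to the linear rate and the error floor of Ao et al. Their separation of geometry from prediction quality thus survives without calibration, but only after an initial investment of labels.

**Remark 5.3 (An abrupt transition).** Take $\sigma=0$ and $d=\lceil\kappa^2\rceil$. With $c\kappa^2$ labels, every estimator has worst-case risk at least $\gamma D^2/16$. With $C\kappa^2\ln^2\kappa$ labels, risk $e^{-\kappa}\gamma D^2$ is attainable.

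*Proof sketch.* For the lower bound, the labels of rare inputs spell a codeword, and the optimum is a multiple of that word. Near each candidate optimum, $g$ supplies the gradients that this candidate's labels would produce. The control variate is then perfect at the true optimum, yet it does not reveal which candidate is true.

For the upper bound, some short sequence of moves approaches $\theta_\star$ except with exponentially small probability. Validation finds a good endpoint. Rounding maps it to one of $d+1$ points determined by $\theta_\star$, so a union bound permits reuse of the data. Appendices B and D give the details.

### 5.2 Minimax Risk under General Convexity

**Theorem 5.4 (The factor $\sqrt d$ is necessary and sufficient).** For all $n,d\ge1$ and $0\le\sigma\le\lambda D\sqrt n$,
$$\inf_{\hat\theta}\ \sup_{\text{Assumption 5.1}}\mathbb E\mathcal E(\hat\theta)\ \asymp\ \frac{\sigma D}{\sqrt n}+\frac{\lambda D^2\sqrt{\min\{d,n\}}}{n},$$
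with universal constants. For $n\ge6$, the averaged iterate of Algorithm 1 attains this rate.

Consequently, no algorithm satisfies the convex bound in Table 1 with $\sigma$ in place of $\sigma_{\rm PPI}$ and a dimension-free constant.

### 5.3 The Role of the Anchor

When $d=1$ and $\sigma=0$, the minimax risk has order $\lambda D^2/n$. The following methods miss it.

**Proposition 5.5 (Iterates can be poor anchors).** For every $n$ there is a quadratic instance with $d=1$ and $\sigma=0$ on which PPI-SVRG and PPI-SVRG++, started at $0$ with exact snapshot means, have expected excess risk at least $\lambda D^2/(100\sqrt n)$. This holds for all deterministic epoch lengths and step sizes at most $1/\lambda$, after any number of epochs. It also holds for the minimizer of the PPI objective over $[-D,D]$.

For linear predictors, the number of outputs takes the place of the dimension.

**Proposition 5.6 (Linear models).** Under Assumption 5.1, suppose that $\ell_\theta$ and $g_\theta$ depend on $\theta$ only through its projection onto a subspace of dimension at most $r$, which may vary with the data point. Then for $n\ge6$ and every $d$, Algorithm 1 achieves
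$$\mathbb E\mathcal E(\hat\theta)\le C\Big(\frac{\sigma D}{\sqrt n}+\frac{\lambda D^2\sqrt r\,\ln n}{n}\Big).$$

For $r\le n$ this is optimal up to the logarithm, by Theorem 5.4 in dimension $r$.

Problem (2) is nonconvex, and in general its cost cannot be avoided. Say that an estimator *evaluates an anchor* $w$ when it obtains $g_w$ and $\nabla g_w$ at all inputs.

**Proposition 5.7 (Exponential search is necessary).** Let $100\le d\le n$. Suppose an estimator accesses $g$ only by evaluating at most $e^{d/16}-1$ adaptively chosen anchors. Then its expected excess risk is at least $c\lambda D^2/\sqrt n$ on some instance with $\sigma=0$.

## 6 Conclusion

The residual variance at the optimum governs prediction-powered optimization even without calibration. The price is a factor $\sqrt{\min\{d,n\}}$ in the convex optimization term, or an additive number of labels under strong convexity.

Three limitations remain. The miscalibration term in Theorem 5.2 is determined only up to a factor $\Lambda^2$. Algorithm 2 is analyzed with exact means $\mu(w)$, although Algorithm 1 extends to finite unlabeled samples (Appendix A). The lower bounds use a designed auxiliary function, and Proposition 5.6 shows that the factor $\sqrt d$ cannot arise for scalar linear predictors. It remains open which structured models admit an efficient anchor search.

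## References

- Angelopoulos, Bates, Fannjiang, Jordan, Zrnic (2023a). Prediction-powered inference. *Science*.
- Angelopoulos, Duchi, Zrnic (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Ao, Chen, Liu, Simchi-Levi, Sun (2026). PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470.
- Belomestny, Iosipoi, Paris, Zhivotovskiy (2022). Empirical variance minimization with applications in variance reduction and optimal control. *Bernoulli*.
- Chan (1998). Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*.
- Dixon, Pavan, Vander Woude, Vinodchandran (2023). List and certificate complexities in replicable learning. *NeurIPS*.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Ji, Lei, Zrnic (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. Preprint.
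- Jiang, Pananjady (2026). Instance-optimal stochastic convex optimization. arXiv:2603.25657.
- Jin, Karmarkar, Sidford, Wang (2025). Reusing samples in variance reduction. arXiv:2509.02526.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Langford, Shawe-Taylor (2002). PAC-Bayes & margins. *NeurIPS*.
- Lee, Kim (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.
- Mani, Xu, Lipton, Oberst (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
- Sfyraki, Wang (2026). Training with ML-labeled data via stochastic first- and zeroth-order optimization. arXiv:2610.26790.
- Shoham et al. (2025). Prediction-powered semi-supervised learning with online power tuning. arXiv:2510.22586.
- Srebro, Sridharan, Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
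- Stich (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
- Woodworth, Srebro (2021). An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720.

## A Variance of the Fitted Control Variate

Write $\phi^\ell_w=\nabla\ell_w-\nabla\ell_{\theta_\star}$, $\phi^g_w=\nabla g_w-\nabla g_{\theta_\star}$ and $v_\star=v(\theta_\star,\theta_\star)$. Then $\mathbb Ev_\star=0$ and $\mathbb E\|v_\star\|^2\le\sigma^2$. Smoothness and convexity of $\ell$ give the standard inequality
$$\|\nabla L(\theta)\|^2\le\mathbb E\|\phi^\ell_\theta\|^2\le2\lambda\mathcal E(\theta).\tag{3}$$
Call $\phi$ *comparable with slack $x$* if each of $\operatorname{Var}(\phi)$ and $\widehat{\operatorname{Var}}(\phi)$ is at most $43$ times the other, plus $x$.

**Lemma A.1.** Fix $R>0$ and $u\ge0$. With probability at least $1-e^{-u}$, both $\phi^\ell_w$ and $\phi^g_w$ are comparable with slack $50\lambda^2R^2(d+u)/m$ for all $w\in B(\theta_\star,R)$.

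*Proof.* For either family, put $h_w(\omega,\omega')=\|\phi_w(\omega)-\phi_w(\omega')\|/(2\lambda)$. This is $1$-Lipschitz in $w$ and lies in $[0,R]$ on the ball. Let $P$ be the law of a pair and $P_m$ the empirical law. The two variances are $2\lambda^2Ph_w^2$ and $2\lambda^2P_mh_w^2$.

For any fixed event $E$, the binomial moment generating function gives
$$\mathbb E e^{m(P(E)/2-P_m(E))}\le1,\qquad \mathbb E e^{m(P_m(E)-2P(E))}\le1.\tag{4}$$
So with probability at least $1-2e^{-x}$, each of $P(E),P_m(E)$ is at most twice the other plus $2x/m$.

For $j\ge1$, let $t_j=2^{-j}R$ and take a $(t_j/4)$-net of the ball with at most $2^{(j+4)d}$ points. Apply the comparison to $\{h_{w'}>3t_j/4\}$ for each net point $w'$, with $x_j=u+7jd$. Over both families and all $j$, the failure probability is at most $4e^{-u}\sum_je^{-3j}\le e^{-u}$.

If $w'$ is the net point nearest to $w$, then
$$\{h_w>t_j\}\subseteq\{h_{w'}>3t_j/4\}\subseteq\{h_w>t_j/2\}.$$
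Hence $P(h_w>t_j)\le2P_m(h_w>t_j/2)+2x_j/m$, and likewise with $P$ and $P_m$ exchanged. For $0\le h\le R$,
$$h^2\le4\sum_jt_j^2\mathbf 1\{h>t_j\},\qquad \sum_jt_j^2\mathbf 1\{h>t_j/2\}\le\tfrac{16}3h^2.\tag{5}$$
Summing gives $Ph_w^2\le43P_mh_w^2+25R^2(d+u)/m$, and the same with $P$ and $P_m$ exchanged. ∎

Call $\mathcal S_1$ *$(\xi,\nu)$-regular* if $\phi^\ell_w$ and $\phi^g_w$ are comparable with slack $\xi\lambda^2\|w-\theta_\star\|^2+\nu$ for all $w\in B(\theta_\star,4D)$. By smoothness, every sample is $(2,0)$-regular. Define
$$s^2=\sigma^2+\widehat{\operatorname{Var}}(v_\star)+\nu,$$
and note that $\mathbb E\widehat{\operatorname{Var}}(v_\star)\le\sigma^2$.

**Lemma A.2.** There is a universal $A\ge2$ with the following property. If $\mathcal S_1$ is $(\xi,\nu)$-regular and $\|\theta-\theta_\star\|\le\rho\le2D$, then on a fresh labeled point
$$\mathbb E\|v(\theta,w(\theta))\|^2\le A\big(s^2+\lambda\mathcal E(\theta)+\xi\lambda^2\|\theta-\theta_\star\|^2\big).$$

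*Proof.* Let $Q$ denote the bracket and let $w=w(\theta)$. Both $\theta$ and $w$ lie in $B(\theta_\star,4D)$. Up to a constant vector,
$$\nabla\ell_\theta-\nabla g_w=v_\star+\phi^\ell_\theta-\phi^g_w.$$
The square roots of $\operatorname{Var}$ and $\widehat{\operatorname{Var}}$ are seminorms that vanish on constants.

By (3) and regularity, $\widehat{\operatorname{Var}}(v_\star+\phi^\ell_\theta)\le CQ$. So the feasible point $\theta_\star$ has objective at most $CQ$ in (2). The minimizer therefore satisfies
$$\widehat{\operatorname{Var}}(v_\star+\phi^\ell_\theta-\phi^g_w)\le CQ,\qquad \xi\lambda^2\|w-\theta\|^2\le CQ.$$
Triangle inequalities give $\widehat{\operatorname{Var}}(\phi^g_w)\le CQ$ and $\xi\lambda^2\|w-\theta_\star\|^2\le CQ$. Regularity then gives $\operatorname{Var}(\phi^g_w)\le CQ$. Finally, by (3),
$$\mathbb E\|v(\theta,w)\|^2=\|\nabla L(\theta)\|^2+\operatorname{Var}(v_\star+\phi^\ell_\theta-\phi^g_w)\le CQ.\qquad∎$$

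**Finite unlabeled samples.** With $N\ge n$ unlabeled points, replace $\mu(w)$ at each step of Algorithm 1 by an average over $\lfloor N/n\rfloor$ fresh ones. The direction stays unbiased. Its variance grows by at most $(4n/N)(\tau^2+\operatorname{Var}\phi^g_w)$, where $\tau^2=\operatorname{Var}(\nabla g_{\theta_\star})$. Lemma A.2 therefore holds with $\tau^2n/N$ added to $s^2$.

## B Proof of the Upper Bound in Theorem 5.2

Put $K=k+\Lambda$. For a sufficiently large universal $C_0$, assume
$$m\ge C_0\Big(\kappa k+\frac{\sigma^2}{\gamma\varepsilon}+\kappa\Lambda\min\{\sqrt d,\kappa\Lambda\}\Big).\tag{6}$$
We prove that the risk is at most $C\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. Note that (6) implies $m\ge C_0\kappa K$.

**1. Regularity at all scales.** Apply Lemma A.1 with $u=2K$ to the radii $4D2^{-i}$, stopping at the first one below $De^{-K}$. There are at most $e^K$ such radii. For each $w$, use the smallest of these balls that contains it. With probability at least $1-e^{-K}$, the sample $\mathcal S_1$ is then $(\xi,\nu)$-regular for
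$$\xi=\min\{2,\,200(d+2K)/m\},\qquad \nu=2\lambda^2D^2e^{-2K}\le\gamma\varepsilon .$$
Use this $\xi$ in (2). Our final output lies in $B(0,D)$, so irregular samples contribute at most $2\lambda D^2e^{-K}\le\varepsilon$ to the risk. From now on, condition on a regular $\mathcal S_1$.

Let $\bar\lambda=A\lambda(1+2\kappa\xi)$ and $\bar\kappa=\bar\lambda/\gamma$. By (6),
$$\bar\kappa\le C\big(\kappa+\kappa^2\min\{1,d/m\}\big),\qquad \kappa^2\Lambda^2\min\{1,d/m\}\le m/C_0.\tag{7}$$

**2. Convergence of Algorithm 1.** Let $\Phi_t=\|\theta_t-\theta_\star\|^2$, and let $\mathbb E_t$ condition on the past. Suppose $\theta_\star\in\mathcal B$ and $\rho=\operatorname{diam}\mathcal B\le2D$. Since $\Phi_t\le2\mathcal E(\theta_t)/\gamma$, Lemma A.2 gives $\mathbb E_t\|v_t\|^2\le As^2+\bar\lambda\mathcal E(\theta_t)$. Strong convexity gives $\langle\nabla L(\theta_t),\theta_t-\theta_\star\rangle\ge\mathcal E(\theta_t)+\gamma\Phi_t/2$. Thus, for $\eta_t\le1/\bar\lambda$,
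$$\mathbb E_t\Phi_{t+1}\le(1-\eta_t\gamma)\Phi_t-\eta_t\mathcal E(\theta_t)+\eta_t^2As^2.\tag{8}$$

Run Algorithm 1 on $\mathcal S_4$ with $\mathcal B=B(0,D)$. After $m$ steps of size $1/\bar\lambda$,
$$\mathbb E\Phi_m\le e^{-m/\bar\kappa}\Phi_0+As^2/(\gamma\bar\lambda).$$
For the next $m$ steps, indexed by $i=0,\dots,m-1$, use step size $2/(\gamma(i+2\bar\kappa))$. Output the average $\hat\theta$ of the iterates $\theta_{m+i}$ with weights $i+2\bar\kappa-1$, whose sum is at least $m^2/2$.

Multiply (8) by the weight and divide by the step size. The resulting inequalities telescope. For $m\ge\bar\kappa$ they give
$$\mathbb E\mathcal E(\hat\theta)\le\frac2{m^2}\Big(2\gamma\bar\kappa^2\,\mathbb E\Phi_m+\frac{2mAs^2}\gamma\Big)\le4\gamma e^{-m/\bar\kappa}\Phi_0+\frac{8As^2}{\gamma m}.\tag{9}$$

If $k\le\Lambda^2$, then (6) and (7) give $m\ge\bar\kappa k$. Starting at $0$ and using $\mathbb Es^2\le2\sigma^2+\gamma\varepsilon$, we obtain risk at most $C\varepsilon$. So assume $k>\Lambda^2$. In this case (6) and (7) give
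$$\bar\kappa\Lambda^2+\kappa K\le Cm/C_0.\tag{10}$$

**3. Parameters of Algorithm 2.** Set
$$\eta=1/\bar\lambda,\qquad\beta=\eta\lambda\le\tfrac12,\qquad b=\lceil1024\kappa\rceil,\qquad\delta=\frac1{50\kappa d^{3/2}}.$$
Let $J_0$ be the least integer with $(1-\beta)^{J_0/2}\le\delta$, and let $J=4J_0+\lceil16K\rceil$. Then $J_0\le C\Lambda\bar\kappa/\kappa$ and $\ln(b+1)\le C\Lambda$. By (10), for $C_0$ large,
$$Jb\le m,\qquad 2^J(b+1)^{J_0}e^{-m/(24\kappa)}\le e^{-2K}.\tag{11}$$

**4. One block makes progress with probability at least $1/2$.** Consider a move of radius $r\le D$, where $\gamma r\ge2s$, from a point with $\Phi_0\le r^2$. We claim that with probability at least $1/2$, some $t\le b$ has $\Phi_t\le(1-\beta)r^2$.

Assume this fails at $t=0$. Let $T$ be the first such time, capped at $b$. Before $T$ we have $\Phi_t\ge r^2/2$. Also $\eta As^2\le s^2/\gamma\le\gamma r^2/4$. So (8) and optional stopping give
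$$\mathbb E\Phi_T\le r^2-\tfrac14\eta\gamma r^2\,\mathbb ET.$$

Next we bound the overshoot. Iterates lie within $2r$ of $\theta_\star$, and anchors within $4r$. Hence $\|v_t\|\le\|v_\star\|+10\lambda r$ pointwise. Let $M$ be the maximum of $\|v_\star\|$ over the block, so that $\mathbb EM\le\sigma\sqrt b\le\gamma r\sqrt b/2$. Projection does not lengthen a step, so
$$\Phi_T\ge\Phi_{T-1}-4r\eta\|v_{T-1}\|\ge(1-\beta)r^2-4r\eta(M+10\lambda r).$$
Combining the two displays gives $\mathbb ET\le164\kappa+8\sqrt b\le b/2$. Markov's inequality proves the claim.

**5. The list contains a good point.** Fix a deterministic pair $(z,R)$ with $\|z-\theta_\star\|\le R\le D$ and $\gamma\delta R\ge2s$. Every move radius exceeds $\delta R$, so Step 4 applies.

For the analysis, scan the blocks in order. If a block achieves the contraction of Step 4, accept that move and pass to the next radius. Otherwise discard the block. Each block succeeds with conditional probability at least $1/2$. Since $J_0\le J/4$, binomial domination and Hoeffding's inequality show that $J_0$ moves are completed except with probability $e^{-J/8}\le e^{-2K}$. Their endpoint $\theta^\circ\in\operatorname{List}(z,R)$ satisfies $\|\theta^\circ-\theta_\star\|\le\delta R$.

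**6. Validation.** For a fixed $\theta\ne\theta_\star$, put $\Delta=\|\theta-\theta_\star\|$ and $H_\theta=\|v(\theta,\theta)-v_\star\|$. Then
$$0\le H_\theta\le3\lambda\Delta,\qquad \mathbb EH_\theta\ge\|\nabla L(\theta)\|\ge\gamma\Delta .$$
By the multiplicative Chernoff bound, the average of $H_\theta$ over $\mathcal S_3$ is at least $\gamma\Delta/2$, except with probability $e^{-m/(24\kappa)}$. The list is independent of $\mathcal S_3$. By (11), the bound holds for all its members except with probability $e^{-2K}$.

Let $s'$ be the average of $\|v_\star\|$ over $\mathcal S_3$, so $\mathbb Es'^2\le\sigma^2$. The validation score of $\theta^\circ$ is at most $3\lambda\delta R+s'$. The score of any member is at least $\gamma\Delta/2-s'$. So if $s'\le\gamma\delta R$, the selected member satisfies
$$\Delta\le6\kappa\delta R+\frac{4s'}\gamma\le10\kappa\delta R<\frac{R}{\sqrt d\,(2d+2)}.$$
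It therefore lies in the same cell as $\theta_\star$ in the grid chosen by $\operatorname{Round}$. The center of that cell is within $R/2$ of $\theta_\star$, and the reset in Algorithm 2 is not triggered.

**7. Reuse across scales.** Let $\mathcal Z_0=\{0\}$. Let $\mathcal Z_{j+1}$ consist of the centers of the half-open cells containing $\theta_\star$ in the $d+1$ grids for radius $R_j$. These sets are deterministic, and $\mathcal Z_j\subseteq B(\theta_\star,R_j)$.

Require the events of Steps 5 and 6 for every $j<\lceil k\rceil$ with $\gamma\delta R_j\ge2s$ and every $z\in\mathcal Z_j$. There are at most $\lceil k\rceil(d+1)\le e^K$ such pairs. All the events therefore hold except with probability $2e^{-K}$.

Let $j_*$ be the first index with $\gamma\delta R_j<2s+s'$, capped at $\lceil k\rceil$. When all the events hold, induction gives $z_j\in\mathcal Z_j$ for $j\le j_*$. The reset rule limits all later movement to $4R_{j_*}$. So the output $z$ of Algorithm 2 is within $5R_{j_*}$ of $\theta_\star$. It is always within $2D$, and hence
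$$\mathbb E\|z-\theta_\star\|^2\le C\Big(D^2e^{-k}+\frac{s^2}{\gamma^2\delta^2}\Big).$$

**8. Final run.** Start the run of Step 2 at $z$, which is independent of $\mathcal S_4$. Since $\ln(\bar\kappa/\delta^2)\le C\Lambda$, inequality (10) gives $e^{-m/(2\bar\kappa)}\le\delta^2/\bar\kappa$. Also $me^{-m/(2\bar\kappa)}\le\bar\kappa$. Thus $e^{-m/\bar\kappa}\le\delta^2/m$, and (9) yields
$$\mathbb E\mathcal E(\hat\theta)\le C\Big(\varepsilon+\frac{s^2}{\gamma m}\Big).$$
Averaging over $\mathcal S_1$ and using (6) completes the proof. ∎

## C Proofs of the Convex Upper Bounds

**Theorem 5.4.** For $n<6$, output $0$, whose excess risk is at most $\lambda D^2/2$. Otherwise run $m$ steps of Algorithm 1 on $\mathcal S_4$ from $0$, with $\mathcal B=B(0,D)$, $\rho=2D$ and $\xi=0$.

Let $\nu\ge0$ be the least number for which $\mathcal S_1$ is $(0,\nu)$-regular. Always $\nu\le32\lambda^2D^2$. Integrating the tail in Lemma A.1 with $R=4D$ gives $\mathbb E\nu\le800\lambda^2D^2(d+1)/m$. Hence
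$$\mathbb Es^2\le V:=2\sigma^2+C\lambda^2D^2\min\{1,d/n\}.$$
For a constant step $\eta\le1/(A\lambda)$, convexity and Lemma A.2 give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\mathcal E(\theta_t)+\eta^2As^2.$$
The average of $\theta_0,\dots,\theta_{m-1}$ therefore has expected excess risk at most $D^2/(\eta m)+\eta AV$. Choosing $\eta=\min\{1/(A\lambda),\,D/\sqrt{AVm}\}$ proves the bound. ∎

**Proposition 5.6.** It suffices to prove Lemma A.1 with $Cr\ln^2(2m)$ in place of $d$. Here $|h_w-h_{w'}|\le\|\Pi(w-w')\|$, where $\Pi$ is an orthogonal projection of rank at most $2r$ that depends on the pair. Let $G=\sqrt{2r}+\sqrt{2\ln m}$. A standard Gaussian vector $\zeta$ satisfies $\Pr(\|\Pi\zeta\|>G)\le1/m$.

For $1\le j\le\lceil\log_2(2m)\rceil$, let $\pi_{j,w}=N(w,(t_j/(4G))^2I)$. For $w\in B(\theta_\star,R)$,
$$\mathrm{KL}(\pi_{j,w}\,\|\,\pi_{j,\theta_\star})\le8G^24^j.$$
Apply (4) to $E_{w'}=\{h_{w'}>3t_j/4\}$ and integrate over $w'\sim\pi_{j,\theta_\star}$. Then use Markov's inequality and the change-of-measure bound $\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^f$. Except with probability $2e^{-x}$, for all $w$ in the ball, the $\pi_{j,w}$-averages of $P(E_{w'})$ and $P_m(E_{w'})$ are each at most twice the other plus $(2x+16G^24^j)/m$.

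For every pair, $|h_{w'}-h_w|\le t_j/4$ with $\pi_{j,w}$-probability at least $1-1/m$. Therefore
$$P(h_w>t_j)\le2P_m(h_w>t_j/2)+(2x+16G^24^j+3)/m,$$
and likewise with $P$ and $P_m$ exchanged. Take $x=u+3j$ and sum as in (5). The omitted scales contribute at most $R^2/m$. The total additive error is at most $CR^2(u+G^2\ln(2m))/m$, as required. ∎

## D Proofs of the Lower Bounds

All instances have $F\equiv1$. Let $\mathcal R_n(\gamma)$ be the minimax risk over the $\gamma$-strongly convex instances. Steps 1 and 2 are standard two-point arguments. Step 3 gives the new term.

**1. Residual noise.** Let $\gamma\le\lambda$ and $\sigma>0$. Take $X$ constant, $g=0$ and $\ell_\theta=\frac\gamma2\|\theta\|^2-\sigma Y\theta_1$. Let $\mathbb EY=\pm\delta$, where $\delta=\min\{\gamma D/\sigma,\,1/(4\sqrt n)\}$.

The two minimizers are $\pm(\sigma\delta/\gamma)\mathbf e_1$. The sample laws have KL divergence at most $3n\delta^2$, so their total variation distance is at most $1/2$. Every output has excess risk at least $\sigma^2\delta^2/(2\gamma)$ on average over the two instances. Thus
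$$\mathcal R_n(\gamma)\ge\tfrac14\min\Big\{\gamma D^2,\frac{\sigma^2}{16\gamma n}\Big\}.\tag{12}$$

**2. Geometry.** Let $\kappa\ge2$ and $X\sim\mathrm{Bernoulli}(1/\kappa)$. The label is a fixed unknown sign when $X=1$, and is $1$ otherwise. Take $g=0$ and
$$\ell_\theta=\tfrac\lambda2X(\theta_1-DY)^2+\tfrac\gamma2\sum_{i\ge2}\theta_i^2 .$$
All gradients vanish at the optimum. With probability $(1-1/\kappa)^n\ge e^{-2n/\kappa}$, the sample does not reveal the sign. Thus
$$\mathcal R_n(\gamma)\ge\tfrac12\gamma D^2e^{-2n/\kappa}.\tag{13}$$

**3. Miscalibration.** We show that for $\kappa\ge2$, even with $\sigma=0$,
$$n\le c\kappa\min\{\sqrt d,\kappa\}\quad\Longrightarrow\quad\mathcal R_n(\gamma)\ge\gamma D^2/16.\tag{14}$$
Let $p=\min\{d,\lfloor(\kappa/200)^2\rfloor\}$. If $p<23$, then $\min\{\sqrt d,\kappa\}\le1000$. For $c\le10^{-3}$ we then have $n\le\kappa$, and (13) proves (14). So assume $p\ge23$.

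*The labels.* Choose a maximal code $\mathcal Y\subseteq\{\pm1\}^p$ with pairwise Hamming distance at least $p/4$. Hoeffding's inequality gives $|\mathcal Y|\ge e^{p/8}$. Pad codewords with zeros to length $d$, and put $\theta^y=Dy/\sqrt p$. These points have norm $D$ and pairwise distance at least $D$.

Set $a=\lambda D/200$ and $q=200/(\kappa\sqrt p)$, so that $pq\le1$. Let $X=\mathbf e_i$ with probability $q$ for each $i\le p$, and let $X=0$ otherwise. In instance $y$, the label is $y_i$ when $X=\mathbf e_i$, and is $1$ when $X=0$. Use the loss
$$\ell_\theta(X,Y)=\tfrac\gamma2\|\theta\|^2-aY\langle X,\theta\rangle .$$
The minimizer is $aqy/\gamma=\theta^y$.

*The auxiliary function.* Let $\chi(t)=(1-4t)_+^3$, and define
$$g_\theta(X)=\tfrac\lambda4\|\theta\|^2-a\sum_{y'\in\mathcal Y}\chi\Big(\frac{\|\theta-\theta^{y'}\|^2}{D^2}\Big)\langle y',X\rangle\langle X,\theta-\theta^{y'}\rangle.\tag{15}$$
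The summands are twice continuously differentiable and vanish outside disjoint open balls of radius $D/2$. For a unit vector $x$, the Hessian of $z\mapsto\chi(\|z\|^2)\langle x,z\rangle$ is
$$2\chi'\cdot\big(xz^\top+zx^\top+\langle x,z\rangle I\big)+4\chi''\cdot\langle x,z\rangle zz^\top .$$
Its norm is at most $84$, because $|\chi'|\le12$, $|\chi''|\le96$ and $\|z\|\le1/2$ on the support. Since $84a/D<\lambda/2$, the function $g$ is convex and $\lambda$-smooth.

In instance $y$, we have $\nabla g_{\theta^y}=\frac\lambda2\theta^y-aYX$ and $\nabla\ell_{\theta^y}=\gamma\theta^y-aYX$. Their difference is constant, so (1) is zero. Moreover, $\ell$, $g$ and the law of $X$ are the same in all instances.

*Indistinguishability.* Draw $y$ uniformly, and decode the estimator's output to the nearest $\theta^{y'}$. Let $M$ be the number of nonzero inputs in the sample. Given the inputs, the labels take at most $2^M$ values, so decoding succeeds with conditional probability at most $2^M/|\mathcal Y|$.

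For small $c$, the hypothesis of (14) gives $nq\le1/64$. Hence $\Pr(M>p/16)\le1/4$. The success probability is at most $1/4+2^{p/16}e^{-p/8}\le1/2$. On failure, $\|\hat\theta-\theta^y\|\ge D/2$, so the excess risk is at least $\gamma D^2/8$. This proves (14).

**4. The lower bounds in Theorems 5.2 and 5.4.** For $\varepsilon\le\gamma D^2/32$, each of (12), (13) and (14) forces one term of Theorem 5.2. Their maximum is at least a third of their sum.

For Theorem 5.4, every strongly convex instance is admissible. Taking $\gamma=\sigma/(D\sqrt n)$ in (12) gives the first term when $\sigma>0$. Taking $\kappa=Cn/\sqrt{\min\{d,n\}}$ in (14) gives the second. ∎

**5. Proof of Proposition 5.5.** Let $X$ be a uniform sign and $\gamma=\lambda/(4\sqrt n)$. Take
$$\ell_\theta=\tfrac\gamma2(\theta-D)^2,\qquad g_\theta=\tfrac\lambda4(1+X)(\theta-D)^2 .$$
Both gradients vanish at $\theta_\star=D$. By the Paley–Zygmund inequality and symmetry, the sample mean satisfies $\bar X>1/(2\sqrt n)$ with probability at least $3/32$. Condition on such a sample, so that $\lambda\bar X/2>\gamma$.

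Let $x_t=D-\theta_t$, and let $\tilde x$ be the corresponding quantity for the snapshot. Both algorithms draw a uniform index from the labeled set at each step, so
$$\mathbb Ex_{t+1}=(1-\eta\gamma)\,\mathbb Ex_t+\tfrac12\eta\lambda\bar X\,\mathbb E\tilde x .$$
Snapshots are averages of iterates or uniformly chosen iterates. By induction, all these means are at least $D$. Jensen's inequality gives conditional expected excess risk at least $\gamma D^2/2$.

On the same event, the PPI objective $\frac12(\gamma-\lambda\bar X/2)(\theta-D)^2$ is minimized over $[-D,D]$ at $-D$. In all cases the risk is at least $\frac3{64}\gamma D^2\ge\lambda D^2/(100\sqrt n)$. ∎

**6. Proof of Proposition 5.7.** Use $\mathcal Y$, $\theta^y$, $a$ and $\chi$ from Step 3 with $p=d$. Fix a rational $\delta$ between $\sqrt{d/n}/20$ and $\sqrt{d/n}/10$. Let $X=(i,u)$ be uniform on $[d]\times[M]$, where $M(1+\delta)/2$ is an integer.

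An instance consists of a codeword $y$ and a permutation $\pi$ of $[M]$. The label $Y(X)$ is $y_i$ if $\pi(u)\le M(1+\delta)/2$, and $-y_i$ otherwise. With $\gamma=a\delta/(D\sqrt d)$, take
$$\ell_\theta=\tfrac\gamma2\|\theta\|^2-aY\theta_i,\qquad g_\theta=\tfrac\lambda4\|\theta\|^2-aY(X)\,\chi\Big(\frac{\|\theta-\theta^y\|^2}{D^2}\Big)(\theta-\theta^y)_i .$$
As in Step 3, Assumption 5.1 holds with $\theta_\star=\theta^y$ and $\sigma=0$.

Draw $y$ and $\pi$ uniformly. Up to total variation $O(n^2/M)$, the labels are conditionally independent given $y$ and the inputs, with means $\delta y_i$. In this idealized experiment, the mutual information between $y$ and the sample is at most $n\delta^2\le d/100$.

Simulate the estimator, answering each evaluation as if $g_w=\frac\lambda4\|w\|^2$. Its anchors and output meet at most $e^{d/16}$ of the disjoint open balls of radius $D/2$ around the points $\theta^{y'}$. By Fano's inequality for lists, they meet the true ball with probability at most
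$$\frac{d/100+\ln2}{d/16}+O(n^2/M)\le\frac12$$
for large $M$. If they miss it, the simulation agrees with the real run, and the excess risk is at least $\gamma D^2/8$. Since $\gamma\ge\lambda/(4000\sqrt n)$, the proposition follows. ∎
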